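\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Bounding the Risk of Self-Supervised Linear Denoising\\ by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A denoiser can be learned from pairs of noisy images with the noise2noise loss. Klug, Atik, and Heckel quantified what this costs in data by bounding the excess risk of a linear denoiser after $N$ stochastic gradient steps by an explicit constant over $N-2$. We give a short proof of their bound. It is one induction on the error of the denoiser along an arbitrary fixed vector, and it uses only elementary properties of Gaussian vectors. It yields the original constants, and in fact a smaller bound that is linear rather than quadratic in the variance of the target noise. We use the stepsize scaling and the restriction on the input noise from the original proof. Both are missing from the printed theorem, and we show that neither can be omitted.
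\end{abstract}

\section{Introduction}

Learned denoisers are usually fitted to clean target images, which many imaging systems cannot supply. Noise2noise training~\cite{Leh18} uses a second noisy measurement as the target instead. The minimizer of the expected loss stays the same, but the gradients become noisier, and one would like to know how much extra data is needed to make up for this.

Klug, Atik, and Heckel~\cite[Theorem~1]{KAH23} addressed this question for a linear denoiser and signals from a subspace. They bound the excess risk after one pass of the stochastic gradient method (SGM) over $N$ examples by a term of order $1/N$ that grows with the target noise. Their proof has four stages. It bounds the second moment of the stochastic gradient through several fourth-moment computations, derives a recursion for the distance to the optimal denoiser, unrolls the recursion into a sum of products, and converts distance into risk by smoothness.

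In this paper, we replace those stages with one inductive claim, which contains the risk bound as a special case. We contribute the following.

\begin{itemize}
\item \textbf{A short proof.} We show that the mean squared error of the $k$-th iterate along every unit vector is at most an explicit multiple of $1/(c+k)$, where $c$ is the offset in the stepsize. The induction step takes three lines. Evaluating the claim at a test measurement gives the bound of~\cite{KAH23}, and a sharper one.

\item \textbf{The hypotheses of the theorem.} The proof in~\cite{KAH23} rescales the stepsize in the printed theorem and assumes an input noise level of at most one. We adopt both conventions, and give a counterexample to the bound when either is dropped.
\end{itemize}

The complete proof is in Appendices~\ref{app:prop} and~\ref{app:thm} and relies on no result from the optimization literature.

\paragraph{Related work.}
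Self-supervised reconstruction is surveyed in~\cite{TD26}. We know of no other proof written for the bound of~\cite{KAH23}, but two general techniques apply to the problem.

The first is the analysis of the SGM for strongly convex objectives, which~\cite{KAH23} follows. Its shortest versions verify a bound proportional to $1/(c+k)$ by induction instead of unrolling a recursion; see~\cite{Nem09} and~\cite[Theorem~4.7]{BCN18}. We borrow this device. Applied to the distance or to the risk, however, it still needs the second-moment bound for the gradient and the smoothness constant as inputs. Our proof needs neither.

The second technique, which is the closest to ours, is specific to least squares. It splits the error into a bias process and a variance process and estimates them separately, under a fourth-moment condition as in~\cite{BM13}. Jain et al.~\cite[Lemmas~2 and~5]{Jai17} show that the bias contracts and that the covariance of the variance process is at most a multiple of the identity. Ge et al.~\cite{Ge19} and Wu et al.~\cite{Wu22} extend the method to decaying stepsizes. To our recollection, the proof of~\cite[Proposition~3]{Ge19} bounds the variance inductively by a multiple of the current stepsize, and~\cite[Lemma~10]{Zha25} is a recent instance of the one-step computation. Our inductive claim is a bound of this kind, and the idea belongs to those works. What we add is that the induction can be run on the whole error, starting from the fact that the optimal denoiser is a contraction. It then proves the theorem by itself, with no decomposition and no separate bias estimate.

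\section{Background on noise2noise training of a linear denoiser}
\label{sec:background}

We work in the model of~\cite{KAH23}. Let $U\in\reals^{n\times d}$ have orthonormal columns, let $\sigma_z>0$ and $\sigma_e\ge0$, and let
\[
x\sim\mathcal N\big(0,\tfrac1d UU^T\big),\qquad
z\sim\mathcal N\big(0,\tfrac{\sigma_z^2}{n}I\big),\qquad
e\sim\mathcal N\big(0,\tfrac{\sigma_e^2}{n}I\big)
\]
be independent. The denoiser sees $y=x+z$ and is trained against the target $y'=x+e$. With $\norm{\cdot}$ the Euclidean norm, we abbreviate
\[
m=\sigma_z^2/n,\qquad T=\E\norm{y}^2=1+\sigma_z^2,\qquad T'=\E\norm{y'}^2=1+\sigma_e^2 .
\]
The covariance of $y$ is $\Sigma=\frac1d UU^T+mI$. The risk of a matrix $W$ is $R(W)=\E\norm{Wy-x}^2$, and it is minimized by $W^*=\frac{1}{1+dm}UU^T$.

Given independent copies $(y_1,y_1'),\dots,(y_N,y_N')$ of $(y,y')$, the SGM with stepsizes $\alpha_k$ starts from $W_0=0$ and takes one gradient step on each loss $\norm{Wy_k-y_k'}^2$:
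\begin{equation}
\label{eq:sgm}
W_k=W_{k-1}-2\alpha_k\,(W_{k-1}y_k-y_k')\,y_k^T,\qquad k=1,\dots,N.
\end{equation}

The next proposition records the standard Gaussian facts that we use. Appendix~\ref{app:prop} verifies them.

\begin{proposition}
\label{prop:gauss}
Let $W\in\reals^{n\times n}$ and $v\in\reals^n$ be fixed.
\begin{enumerate}
\item[(a)] The residual $r=y'-W^*y$ is centered and independent of $y$, and $\E\norm{r}^2+\E\norm{W^*y}^2=T'$.
\item[(b)] $R(W)=R(W^*)+\E\norm{(W-W^*)y}^2$.
\item[(c)] $\E\big[\ip{y}{v}^2\norm{y}^2\big]\le 3T\,\E\ip{y}{v}^2$.
\end{enumerate}
\end{proposition}

\section{Finite sample theory for the linear denoiser}
\label{sec:theory}

We first state the risk bound, and then compare its hypotheses with those in~\cite{KAH23}.

\paragraph{The risk bound.}
Inequality~\eqref{eq:kah} below is the conclusion of~\cite[Theorem~1]{KAH23}. We obtain it from the simpler inequality~\eqref{eq:main}. In both, the expectation is over the training set.

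\begin{theorem}
\label{thm:main}
Run the SGM with stepsize $\alpha_k=\frac2m\,\frac{1}{c+k}$, where $c\ge\frac8m\max\{2,1+\sigma_z^2\}$. Then, for every $N\ge0$,
\begin{equation}
\label{eq:main}
\E R(W_N)\le R(W^*)+(1+\sigma_z^2)(1+\sigma_e^2)\,\frac{c}{c+N}.
\end{equation}
In particular, if $\sigma_z\le1$ and $c=16/m$, then for every $N\ge3$,
\begin{equation}
\label{eq:kah}
\E R(W_N)\le R(W^*)+\frac{1/d+\sigma_z^2/n}{(\sigma_z^2/n)^2}\,\frac{1}{N-2}
\left(2+\Big(12\sigma_z^2\frac dn+\sigma_e^2(1+\sigma_z^2)\Big)^2\right).
\end{equation}
\end{theorem}

The proof, given in Appendix~\ref{app:thm}, follows the error $\Delta_k=W_k-W^*$ along a fixed vector $v$. Up to an orthogonal noise term, $\Delta_kv$ equals $\Delta_{k-1}w$, where $w$ is a random vector that is independent of the past and shorter than $v$ in mean square. A bound for $\Delta_{k-1}$ along \emph{all} vectors therefore applies to $w$. The loss of length pays both for the noise and for the decay of the bound.

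The target noise enters~\eqref{eq:main} only through the factor $1+\sigma_e^2$, and the stepsize does not depend on it. Thus the guarantee for noise2noise training is $1+\sigma_e^2$ times the guarantee for supervised training. For the parameters simulated in~\cite{KAH23} ($d=10$, $n=100$, $\sigma_z=0.1$, $\sigma_e\le0.2$) and $c=16/m$, the excess term in~\eqref{eq:main} is more than $100$ times smaller than the one in~\eqref{eq:kah}.

\paragraph{The stepsize scaling and the input noise level.}
The theorem in~\cite{KAH23} is printed with $\alpha_k=1/(c+k)$ and with no condition on $\sigma_z$. Its proof uses $\alpha_k=\frac2m\frac1{c+k}$ (Lemma~1 there) and assumes $\sigma_z\le1$ (Appendix~B.1 there), as we do. The printed statement has to be read in this way, since some rescaling of the stepsize and some restriction on $\sigma_z$ are both necessary.

\begin{proposition}
\label{prop:necessary}
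Inequality~\eqref{eq:kah} fails for all sufficiently large $N$ in each of the following cases.
\begin{enumerate}
\item[(a)] $d<n$, $m<1/4$, and $\alpha_k=1/(c+k)$, for any constant $c$ for which this sequence is defined.
\item[(b)] $d=1$, $n=\sigma_z^2=600$, and $\sigma_e=0$, for any deterministic sequence of stepsizes.
\end{enumerate}
\end{proposition}

\paragraph{The offset of the stepsize.}
The theorem in~\cite{KAH23} leaves the constant $c$ unspecified, so the choice $c=16/m$ establishes it. The proof there takes $c=2M^2/m^2$, where $M^2$ is the coefficient of $\norm{W-W^*}_F^2$ in its second-moment bound. This gives $c=20/(dm^2)$.\footnote{The text prints $M=10/d$, but the quantity that its computation shows to be of order $1/d$ is $M^2$. We therefore read it as $M^2=10/d$.} One more term in our induction covers that value as well.

\begin{proposition}
\label{prop:offset}
Let $\sigma_z\le1$ and $\alpha_k=\frac2m\frac1{c+k}$ with $16/m\le c\le 20/(dm^2)$. Then~\eqref{eq:kah} holds for every $N\ge3$.
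\end{proposition}

Propositions~\ref{prop:necessary} and~\ref{prop:offset} are proved in Appendix~\ref{app:extra}. Theorem~\ref{thm:main} does not depend on them.

\section{Conclusion}

The risk bound of Klug, Atik, and Heckel follows from a single induction once the error is measured along an arbitrary vector rather than in the Frobenius norm. The same induction improves the dependence on the target noise. Like the original result, ours concerns a linear estimator and Gaussian data, and it gives no guarantee for the neural networks studied empirically in~\cite{KAH23}.

\appendix

\section{Proof of Proposition~\ref{prop:gauss} in Section~\ref{sec:background}}
\label{app:prop}

Since $W^*\Sigma=\frac1dUU^T=\E[xy^T]=\E[y'y^T]$, the centered vectors $y'-W^*y$ and $x-W^*y$ are uncorrelated with $y$. They are jointly Gaussian with $y$, hence independent of it, and (a) and (b) follow by Pythagoras. For (c), the Cauchy--Schwarz inequality and the Gaussian fourth moment give $\E[g^2h^2]\le(\E g^4\,\E h^4)^{1/2}=3\,\E g^2\,\E h^2$ for centered Gaussian variables $g,h$. Take $g=\ip{y}{v}$ and sum over the coordinates $h$ of $y$. \qed

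\section{Proof of Theorem~\ref{thm:main} in Section~\ref{sec:theory}}
\label{app:thm}

Let $\Delta_k=W_k-W^*$, $\eta_k=2\alpha_k=\frac{4}{m(c+k)}$, and $\gamma_k=\frac{T'c}{c+k}$. Because $mc\ge8T$ and $mc\ge16$, we have for $k\ge1$
\begin{equation}
\label{eq:steps}
3T\eta_k\le\tfrac32,\qquad
T'\eta_k\le\tfrac14\gamma_{k-1},\qquad
\gamma_k=\big(1-\tfrac14m\eta_k\big)\gamma_{k-1}.
\end{equation}
We prove by induction on $k$ that
\begin{equation}
\label{eq:claim}
\E\norm{\Delta_kv}^2\le\gamma_k\norm{v}^2\qquad\text{for all }v\in\reals^n .
\end{equation}
For $k=0$ this holds because $\norm{W^*v}\le\norm{v}$ and $\gamma_0\ge1$.

\paragraph{Induction step:}
Fix $v$, and set $g=\ip{y_k}{v}$ and $q=\E g^2=v^T\Sigma v\ge m\norm{v}^2$. With $r_k=y_k'-W^*y_k$, the update~\eqref{eq:sgm} reads
\[
\Delta_kv=\Delta_{k-1}w+\eta_kg\,r_k,\qquad\text{where } w=v-\eta_kg\,y_k .
\]
By Proposition~\ref{prop:gauss}(a), $r_k$ is centered and independent of $(y_k,\Delta_{k-1})$, so
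\begin{equation}
\label{eq:onestep}
\E\norm{\Delta_kv}^2=\E\norm{\Delta_{k-1}w}^2+\eta_k^2q\,\E\norm{r}^2 .
\end{equation}
Since $w$ is independent of $\Delta_{k-1}$, the induction hypothesis applies conditionally on $w$. Together with $\E\norm{r}^2\le T'$, it bounds~\eqref{eq:onestep} by
\begin{equation}
\label{eq:chain}
\begin{aligned}
\gamma_{k-1}\E\norm{w}^2+T'\eta_k^2q
&\overset{\text{(i)}}{\le}\gamma_{k-1}\big(\norm{v}^2-2\eta_kq+3T\eta_k^2q\big)+T'\eta_k^2q\\
&\overset{\text{(ii)}}{\le}\gamma_{k-1}\big(\norm{v}^2-\tfrac14\eta_kq\big)\\
&\overset{\text{(iii)}}{\le}\gamma_k\norm{v}^2 .
\end{aligned}
\end{equation}
Here (i) expands $\norm{w}^2$ and uses Proposition~\ref{prop:gauss}(c), (ii) uses the two inequalities in~\eqref{eq:steps}, and (iii) uses $q\ge m\norm{v}^2$ and the identity in~\eqref{eq:steps}. This proves~\eqref{eq:claim}.

\paragraph{Inequality~\eqref{eq:main}:}
Take for $v$ a measurement $y$ that is independent of the training set. By Proposition~\ref{prop:gauss}(b) and~\eqref{eq:claim},
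\[
\E R(W_N)-R(W^*)=\E\norm{\Delta_Ny}^2\le\gamma_N\,\E\norm{y}^2=TT'\frac{c}{c+N}.
\]

\paragraph{Inequality~\eqref{eq:kah}:}
For $c=16/m$, the last expression is at most $\frac{16TT'}{mN}$. With $u=dm$, the excess term in~\eqref{eq:kah} equals $\frac{K}{m(N-2)}$, where
\begin{equation}
\label{eq:K}
K=\frac{1+u}{u}\Big(2+(12u+T\sigma_e^2)^2\Big)\ge(1+u)\Big(\frac2u+144u\Big)+24T\sigma_e^2 .
\end{equation}
For $\sigma_z\le1$ we have $\frac2u+144u\ge2\sqrt{288}>32\ge16T$, and hence $K\ge16T(1+\sigma_e^2)=16TT'$. \qed

\section{Additional material for Section~\ref{sec:theory}: The hypotheses of the theorem}
\label{app:extra}

We keep the notation $\Delta_k$, $\eta_k=2\alpha_k$, $g$, $q$, $w$, and $u=dm$ of Appendix~\ref{app:thm}. Identity~\eqref{eq:onestep} holds for arbitrary deterministic stepsizes. Moreover, $\E\norm{W^*y}^2=\frac1{1+u}$, so $\E\norm{r}^2=\frac{u}{1+u}+\sigma_e^2>0$.

\subsection{Proof of Proposition~\ref{prop:necessary}}

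Part (a) is an instance of the known slowdown caused by too small a multiple of $1/k$~\cite{Nem09}. Part (b) optimizes each stepsize in the error recursion, as in~\cite{NND18}.

Let $\varepsilon_k$ be the average of $\E\norm{\Delta_kv}^2$ as $v$ runs over an orthonormal basis of the orthogonal complement of the range of $U$. For such $v$ we have $q=m$ and $\E w=(1-m\eta_k)v$. Jensen's inequality for the expectation over $w$ in~\eqref{eq:onestep} gives
\begin{equation}
\label{eq:lower}
\varepsilon_k\ge(1-m\eta_k)^2\varepsilon_{k-1}+m\eta_k^2\,\E\norm{r}^2 .
\end{equation}
In particular, $\varepsilon_k>0$ from the first nonzero stepsize on. By Proposition~\ref{prop:gauss}(b) and $\Sigma\succeq mI$,
\[
\E R(W_N)-R(W^*)\ge m\,\E\norm{\Delta_N}_F^2\ge m(n-d)\,\varepsilon_N .
\]

\paragraph{Case (a):}
Fix $k_0\ge1$ with $c+k_0>1$. By~\eqref{eq:lower}, $\varepsilon_N\ge\varepsilon_{k_0}\prod_{k=k_0+1}^N\big(1-\frac{2m}{c+k}\big)^2$, which is at least a positive constant times $N^{-4m}$. Since $4m<1$, this eventually exceeds every multiple of $1/(N-2)$.

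\paragraph{Case (b):}
Here $m=u=1$ and $\E\norm{r}^2=\frac12$, and the excess term in~\eqref{eq:kah} is $292/(N-2)$. If all stepsizes vanish, the excess risk stays at $\frac12$. Otherwise, minimizing the right side of~\eqref{eq:lower} over $\eta_k\in\reals$ gives $1/\varepsilon_k\le1/\varepsilon_{k-1}+2$ for all large $k$. Thus $\liminf_N N\varepsilon_N\ge\frac12$, and $\liminf_N N\big(\E R(W_N)-R(W^*)\big)\ge\frac{599}{2}>292$. \qed

\subsection{Proof of Proposition~\ref{prop:offset}}

Let $L=1/d+m\le2$, so that $W^*\Sigma=LW^*$ and $\eta_kL\le\frac12$. For centered jointly Gaussian $g,h$ we have $\E[g^2h^2]=\E g^2\,\E h^2+2(\E[gh])^2$. Applying this to the coordinates $h$ of $W^*y_k$ yields
\begin{align*}
\E\norm{W^*w}^2
&=(1-2\eta_kL+2\eta_k^2L^2)\norm{W^*v}^2+\eta_k^2q\,\E\norm{W^*y}^2\\
&\le(1-\eta_kL)\norm{W^*v}^2+\eta_k^2q\,\E\norm{W^*y}^2 .
\end{align*}
Set $p=4L/m\ge1$ and $\beta_k=\frac{c}{c+pk}\le1$. Since $\eta_kL=\frac{p}{c+k}\ge\frac{p}{c+pk}$, we have $(1-\eta_kL)\beta_{k-1}\le\beta_k$. Redefine $\gamma_k=4T'\eta_k$. This sequence also satisfies~\eqref{eq:steps}, and hence~\eqref{eq:chain}. We claim that
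\[
\E\norm{\Delta_kv}^2\le\beta_k\norm{W^*v}^2+\gamma_k\norm{v}^2\qquad\text{for all }v\in\reals^n .
\]
This holds for $k=0$ because $\beta_0=1$. If it holds for $k-1$, then~\eqref{eq:onestep}, the bound on $\E\norm{W^*w}^2$, and $\E\norm{W^*y}^2+\E\norm{r}^2=T'$ give
\[
\E\norm{\Delta_kv}^2\le\beta_k\norm{W^*v}^2+\gamma_{k-1}\E\norm{w}^2+T'\eta_k^2q,
\]
and~\eqref{eq:chain} completes the induction. Taking $v=y$ as before, and using $c/p\le cdm/4\le5/m$, we obtain
\[
\E R(W_N)-R(W^*)\le\beta_N+T\gamma_N\le\frac{5+16TT'}{mN}\le\frac{37+16T\sigma_e^2}{mN}.
\]
Finally, $144u^2\ge24u-1$ implies
\[
(1+u)\Big(\frac2u+144u\Big)\ge1+\frac2u+168u\ge1+2\sqrt{336}>37 .
\]
By~\eqref{eq:K}, $K\ge37+16T\sigma_e^2$, which proves~\eqref{eq:kah}. \qed

\end{document}
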